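# Existence of generalized ε-quasi solutions of set optimization problems: error thresholds and the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized ε-quasi solutions of finite dimensional set optimization problems with closed epigraph. The error term is a subadditive function of the norm times a direction from a set $G$. We prove that an asymptotic condition yields proper solutions. This strengthens the existence theorem of Gutiérrez, López and Martínez and requires neither local nor lower boundedness of the objective map. When each value of the map is bounded from below and $G$ is a closed set of nonzero vectors of the ordering cone, we characterize solvability for all $\varepsilon>0$. If $G$ is also convex, we determine the exact error threshold for solvability. Finally, we consider convex maps on $\mathbb R^n$ with values bounded from below, compact sets $G$ and unbounded concave error functions. In this case it is enough to impose conditions on convex combinations of $n+1$ directions with explicitly bounded weights, and solutions are obtained even when dominance has cycles. The resulting condition on $G$ is necessary up to a boundary case.

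**Keywords:** set optimization, generalized ε-quasi solution, proper efficiency, asymptotic cone, Ekeland variational principle, fixed point

## 1 Introduction

Let $f$ be a lower semicontinuous real function on a nonempty closed set $C\subset\mathbb R^n$, and let $\varepsilon>0$. Following Loridan [12], $\bar x\in C$ is an ε-quasi solution of the problem of minimizing $f$ on $C$ if
$$f(\bar x)\le f(x)+\varepsilon\|x-\bar x\|\quad\text{for all }x\in C.$$
Ekeland's principle [4] provides such points when $f$ is bounded from below. However, what decides their existence is the rate $\omega:=-\liminf_{x\in C,\,\|x\|\to\infty}f(x)/\|x\|$. For $\varepsilon>\omega$ the function $f+\varepsilon\|\cdot\|$ has a minimizer, which is an ε-quasi solution. For $\varepsilon<\omega$ there is no such solution.

Gutiérrez, López and Novo [8] studied generalized ε-quasi solutions of multiobjective problems, and Gutiérrez, López and Martínez [7] introduced them for a set-valued map $F$ and an ordering cone $D\subset\mathbb R^m$. The error term is then $\varepsilon\varphi(x-\bar x)e$, where $e$ ranges over a set $G$. The existence result [7, Theorem 4.5], recalled below as Theorem 2.2, applies Ekeland's principle to a linear scalarization. It assumes that $F$ is locally bounded and bounded from below, and its hypotheses force $G$ to be separated from $-D$ by a hyperplane.

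Existence can also be derived from Ekeland principles with set perturbations; see Bednarczuk and Zagrodny [1], Khanh and Quy [11], Qiu [14, 15], and Qiu and He [16]. The weakest lower boundedness notion in [15, Section 3] still requires $F(C)+D\ne\mathbb R^m$. The abstract results of Qiu [14, Theorem 3.1] and of Hamel and Zălinescu [9] allow the hypotheses to be restricted to a section of a preorder, and they rely on transitivity. Asymptotic tools have been used for exact solutions by Hernández and López [10], Fakhar et al. [5], and Nghi et al. [13].

In this paper we improve [7, Theorem 4.5] in three ways. Throughout, $F$ has a closed epigraph and $\varphi=\psi(\|\cdot\|)$, with $\psi$ as in that theorem.

- Both boundedness assumptions and the assumptions on $G$ are replaced by a weaker asymptotic condition, and the solutions obtained are proper (Theorem 3.2). The result applies to some maps with $F(C)+D=\mathbb R^m$.
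- If each value of $F$ is bounded from below and $G\subset D\setminus\{0\}$ is closed, we give necessary and sufficient conditions for solutions, and for proper solutions, to exist for all $\varepsilon>0$. For convex $G$ we find the exact thresholds (Theorem 4.1 and Corollary 4.2).
- If $F$ is convex with values bounded from below, $G$ is compact, and $\psi$ is concave and unbounded, then $G$ need not be separated from $-D$. Besides an asymptotic condition, it suffices that $-D$ contain no convex combination of $n+1$ points of $G$ with weights at most $\beta/(\alpha+\beta)$. Here $\alpha$ and $\beta$ are the slopes of $\psi$ at infinity and at zero (Theorem 5.1). If such a combination lies in $-\operatorname{int}D$, some linear problem on a polytope has no solution (Proposition 5.2).

The last existence result covers problems whose strict dominance relation has cycles, so no scalarization or preorder is strictly compatible with that relation. Its proof uses the partition of unity argument of Browder [2]. The idea of counting $n+1$ improvements comes from voting theory, in particular from Greenberg's theorem [6] on majority equilibria in compact convex sets. We are not aware of an earlier result of this kind for ε-quasi solutions.

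Section 2 collects the notation and the known results that we use. Section 3 contains the general existence theorem, Section 4 the thresholds, and Section 5 the convex case.

## 2 Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. The asymptotic cone $A^\infty$ of a nonempty set $A$ consists of the limits of sequences $a^k/\tau_k$ with $a^k\in A$ and $\tau_k\to+\infty$. If $A$ is closed and convex, then $A+A^\infty=A$ (see [17, Theorem 3.6]). We write $\operatorname{co}_kA$ for the set of convex combinations of at most $k$ points of $A$.

We fix a solid pointed closed convex cone $D\subset\mathbb R^m$, with positive polar cone $D^+$, and a vector $q\in\operatorname{int}D$. For a convex cone $K$, we write $A\le^\ell_KB$ if $B\subset A+K$, and $A\lnsim^\ell_KB$ if $B+K\subsetneq A+K$. A set $A$ is $D$-bounded from below if $A\subset b+D$ for some $b$. For such a set $A\neq\emptyset$ and a closed convex cone $K\supset D$,
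$$A\subset A+p+K\ \Longrightarrow\ p\in-K.\tag{1}$$
Indeed, iteration gives $A\subset b+kp+K$ for all $k\in\mathbb N$, and we divide by $k$ and pass to the limit.

Let $B$ be a compact base of $D$. The Henig dilating cones $D_\gamma:=\operatorname{cone}(B+\gamma\mathbb B)$, $0<\gamma<d(0,B)$, are solid, pointed, closed and convex. They increase with $\gamma$, and they satisfy $D\setminus\{0\}\subset\operatorname{int}D_\gamma$ and $\bigcap_\gamma D_\gamma=D$ (see [7, Section 3]). Hence limits of vectors $p^k\in D_{\gamma_k}$ with $\gamma_k\to0$ belong to $D$.

For $F:\mathbb R^n\rightrightarrows\mathbb R^m$ we consider the problem
$$(\mathcal P)\quad\begin{cases}\text{Minimize }F(x)\\ \text{subject to }x\in C,\end{cases}$$
where $C=\operatorname{dom}F\ne\emptyset$. Put $\operatorname{epi}F:=\{(x,y):y\in F(x)+D\}$. The map $F$ is ℓ-osc if $\operatorname{epi}F$ is closed, ℓ-convex if $\operatorname{epi}F$ is convex, and ℓ-bounded from below if $F(C)$ is $D$-bounded from below. These definitions are equivalent to those of [7]. A closed constraint set is handled by making $F$ empty outside it, which keeps the epigraph closed.

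Let $\Psi$ be the class of continuous, nondecreasing, subadditive functions $\psi:[0,+\infty)\to[0,+\infty)$ that vanish exactly at $0$. From now on, $\varphi=\psi(\|\cdot\|)$ with $\psi\in\Psi$, the set $G\subset\mathbb R^m$ is nonempty, and $\varepsilon>0$. Then $\varphi(x-x')$ defines a complete metric on $\mathbb R^n$ that induces the usual topology.

**Definition 2.1** [7] *A point $\bar x\in C$ is a generalized*

- *ε-quasi ℓ-solution of $(\mathcal P)$, written $\bar x\in\ell\text{-E}(\varepsilon)$, if no $x\in C$ and $e\in G$ satisfy $F(x)+\varepsilon\varphi(x-\bar x)e\lnsim^\ell_DF(\bar x)$;*
- *proper ε-quasi ℓ-solution of $(\mathcal P)$, written $\bar x\in\ell\text{-PE}(\varepsilon)$, if this property holds for $D$ and also for some solid pointed convex cone $K$ with $D\setminus\{0\}\subset\operatorname{int}K$.*

Since $\varphi(0)=0$, we have $\bar x\in\ell\text{-PE}(\varepsilon)$ whenever, for some $\gamma$,
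$$F(\bar x)\not\subset F(x)+\varepsilon\varphi(x-\bar x)e+D_\gamma\quad\text{for all }x\in C\setminus\{\bar x\},\ e\in G.\tag{2}$$

The result to be improved is the following.

**Theorem 2.2** [7, Theorem 4.5] *Let $F$ be locally bounded, ℓ-osc and ℓ-bounded from below. Suppose that either $G\subset D\setminus\{0\}$ is closed, or $G$ is convex, $0\notin\operatorname{cl}G$ and $D\subset\operatorname{cone}G$. Then $\ell\text{-E}(\varepsilon)\neq\emptyset$ for every $\varepsilon>0$.*

We also need two classical principles.

**Proposition 2.3** *Let $(X,d)$ be a nonempty complete metric space.*

(a) [4] *If $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lsc and bounded from below, and $c>0$, then some $\bar x\in\operatorname{dom}f$ satisfies $f(\bar x)<f(x)+c\,d(x,\bar x)$ for all $x\ne\bar x$.*

(b) [3] *Let $S:X\rightrightarrows X$ be closed-valued, with $x\in S(x)$ and $S(S(x))\subset S(x)$ for all $x$. Suppose that $d(x^k,x^{k+1})\to0$ whenever $x^{k+1}\in S(x^k)$ for all $k$. Then $S(\bar x)=\{\bar x\}$ for some $\bar x$.*

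## 3 Existence results

We measure the behavior of $F$ at infinity by the cone
$$\Omega:=\{(s,y):y\in F(x)+D\text{ and }\varphi(x)\le s\text{ for some }x\in C\}^\infty$$
and its sections $\Omega(s):=\{w:(s,w)\in\Omega\}$, which increase with $s\ge0$. For $\psi(t)=t$,
$$\Omega(s)=\{w:(v,w)\in(\operatorname{epi}F)^\infty\text{ for some }v\text{ with }\|v\|\le s\}.$$
In this case $\Omega$ is determined by the asymptotic map $F^\infty$ of [10], whose epigraph is $(\operatorname{epi}F)^\infty$.

Given $\varepsilon>0$ and a nonempty set $H\subset\mathbb R^m$, we consider two conditions:

(C0) if $w\in\Omega(0)$, $a\in H^\infty$ and $w+a\in-D$, then $w=a=0$;

(C1) $\Omega(1)\cap(-\varepsilon\operatorname{cl}H-D)=\emptyset$.

If $H$ is bounded or $H\subset D$, then (C0) reduces to $\Omega(0)\cap(-D)=\{0\}$.

These conditions give a bound that survives small changes of the cone and of the directions. Let $\Gamma(\gamma,\rho)$ be the set of pairs $(t,y)\in\mathbb R_+\times\mathbb R^m$ such that, for some $x\in C$ and $e\in H$,
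$$y\in F(x)+D,\qquad\varphi(x)\le t+\rho,\qquad y+\varepsilon t(e-\gamma q)\in\rho\mathbb B-D_\gamma.\tag{3}$$

**Lemma 3.1** *Assume* (C0) *and* (C1). *Then, for every sufficiently small $\gamma>0$, all the sets $\Gamma(\gamma,\rho)$, $\rho>0$, are bounded.*

*Proof* Otherwise, there are $\gamma_k\to0$, $\rho_k>0$ and $(t_k,y^k,x^k,e^k)$ satisfying (3) for $(\gamma_k,\rho_k)$ with
$$\tau_k:=t_k+\|y^k\|+t_k\|e^k\|\ge k(1+\rho_k).$$
Along a subsequence, $(t_k,y^k,t_ke^k)/\tau_k\to(s,w,a)\ne0$. As $\rho_k/\tau_k\to0$, (3) gives $(s,w)\in\Omega$ and $w+\varepsilon a\in-D$.

If $s>0$, then $w/s\in\Omega(1)$ and $a/s\in\operatorname{cl}H$, which contradicts (C1). If $s=0$, then $\varepsilon a\in H^\infty$, and (C0) gives $(s,w,a)=0$, again a contradiction. □

We now state the general existence theorem.

**Theorem 3.2** *Let $F$ be ℓ-osc and $\varepsilon>0$. Assume* (C0) *and* (C1) *for $H=\operatorname{co}G$. Then there are $\gamma>0$, $\bar x\in C$ and $\bar y\in F(\bar x)$ such that*
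$$\bar y\notin F(x)+\varepsilon\varphi(x-\bar x)\operatorname{co}G+D_\gamma\quad\text{for all }x\in C\setminus\{\bar x\}.\tag{4}$$
*In particular, $\ell\text{-PE}(\varepsilon)\ne\emptyset$.*

*Proof* Take $\gamma$ from Lemma 3.1 and put $K:=D_\gamma$. Fix $x^0\in C$ and $y^0\in F(x^0)$, and let $\rho:=\|y^0\|+\varphi(x^0)+1$.

We have $0\notin H-\gamma q+K$, since otherwise $(t,y^0)\in\Gamma(\gamma,\rho)$ for all $t\geq0$. Separating $0$ from this convex set, we find $\xi\in K^+\setminus\{0\}$ with
$$\langle\xi,e\rangle\ge c:=\gamma\langle\xi,q\rangle>0\quad\text{for all }e\in H.$$

Define
$$Z:=\{(x,y)\in\mathbb R^n\times\mathbb R^m:y^0-y\in\varepsilon tH+K\text{ for some }t\ge\varphi(x-x^0)\}.$$
As $H$ is convex and $\varphi$ is subadditive, translation by any vector
$$(h,-\varepsilon\varphi(h)e-p),\qquad h\in\mathbb R^n,\ e\in H,\ p\in K,\tag{5}$$
maps $Z$ into itself. The same is therefore true of $\operatorname{cl}Z$.

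The set $A:=\operatorname{epi}F\cap\operatorname{cl}Z$ is closed and contains $(x^0,y^0)$. Given $(x,y)\in A$, choose $(x',y')\in Z$ with $\varphi(x-x')\le1$ and $\|y-y'\|\le1$. Let $t$ and $e\in H$ correspond to $(x',y')$ in the definition of $Z$. Then $\varphi(x)\le t+\rho$ and $y+\varepsilon t(e-\gamma q)\in y^0+\mathbb B-K$, so $(t,y)\in\Gamma(\gamma,\rho)$. Thus the projection of $A$ onto $\mathbb R^m$ is bounded.

It follows that $f(x):=\inf\{\langle\xi,y\rangle:(x,y)\in A\}$ is proper, lsc and bounded from below, and that the infimum is attained when finite. By Proposition 2.3(a), there is $(\bar x,\hat y)\in A$ with
$$\langle\xi,\hat y\rangle=f(\bar x)<f(x)+\varepsilon c\,\varphi(x-\bar x)\quad\text{for all }x\ne\bar x.$$

Choose $\bar y\in F(\bar x)\cap(\hat y-D)$. If (4) fails, then $\hat y=y+\varepsilon\varphi(x-\bar x)e+p$ for some $x\neq\bar x$, $y\in F(x)$, $e\in H$ and $p\in K$. By the invariance under (5), $(x,y)\in A$. Hence $f(x)\le\langle\xi,y\rangle\le f(\bar x)-\varepsilon c\,\varphi(x-\bar x)$, a contradiction. Finally, (4) implies (2). □

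**Corollary 3.3** *Let $F$ be ℓ-osc with $\Omega(1)\subset D$. Suppose that $\inf_{e\in G}\langle\xi,e\rangle>0$ for some $\xi\in\operatorname{int}D^+$. Then $\ell\text{-PE}(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$.*

*Proof* Let $H=\operatorname{co}G$. The functional $\xi$ is nonnegative on $\Omega(1)$ and negative on $-\varepsilon\operatorname{cl}H-D$, so (C1) holds.

Suppose that $w+a+d=0$ with $w\in\Omega(0)\subset D$, $a\in H^\infty$ and $d\in D$. Since $\xi$ is nonnegative at all three vectors, it vanishes at each of them. Hence $w=d=0$ and $a=0$, so (C0) holds. □

**Remark 3.4** 1. Corollary 3.3 contains Theorem 2.2. Indeed, ℓ-boundedness from below implies $\Omega(1)\subset D$. Under the first alternative for $G$, any $\xi\in\operatorname{int}D^+$ works. Under the second, a functional with positive infimum on $G$ exists by separation, and it is positive on $D\setminus\{0\}$.

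2. For $\psi(t)=t$, the inclusion $\Omega(1)\subset D$ means that $F^\infty(v)\subset D$ for all $v$. In [7, Lemma 4.7(a)] this appears as a necessary condition for lower boundedness. It is already enough for existence.

## 4 Error thresholds

We turn to necessary conditions. The following assumption is in force in this section. It covers the first alternative of Theorem 2.2.

**Assumption 1:** $F$ is ℓ-osc, each set $F(x)$ is $D$-bounded from below, and $G\subset D\setminus\{0\}$ is closed.

Let $\widehat G:=\operatorname{cl}\operatorname{co}G$. For $H\in\{G,\widehat G\}$, $x^0\in C$ and $\delta>0$, put
$$T(x^0,H,\delta):=\{t\ge0:F(x)+\delta te\le^\ell_DF(x^0)\text{ for some }e\in H\text{ and }x\in C\text{ with }\varphi(x)\le t\}.$$
With the convention $\sup\emptyset=0$, we define two rates of descent in $[0,+\infty]$:
$$\theta(H):=\inf_{x^0\in C}\ \sup\{\delta>0:T(x^0,H,\delta)\text{ is unbounded}\},$$
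$$\omega(H):=\sup\{\delta>0:\Omega(1)\cap(-\delta H-D)\ne\emptyset\}.$$

The set $G+D$ is closed, because $G$ is a closed subset of the pointed closed cone $D$. By Carathéodory's theorem, it follows that $\widehat G\subset\frac1{m+1}G+D$. Therefore
$$\theta(G)\le\theta(\widehat G)\le(m+1)\theta(G),\qquad\omega(G)\le\omega(\widehat G)\le(m+1)\omega(G).\tag{6}$$

**Theorem 4.1** *Let Assumption 1 hold and $\varepsilon>0$.*

(a) *The set $\ell\text{-E}(\varepsilon)$ is empty if $\varepsilon<\theta(G)$, and nonempty if $\varepsilon>\theta(\widehat G)$.*

(b) *If $\Omega(0)\cap(-D)\ne\{0\}$, then $\ell\text{-PE}(\varepsilon)$ is empty. Otherwise, it is empty if $\varepsilon<\omega(G)$, and nonempty if $\varepsilon>\omega(\widehat G)$.*

(c) *If $G$ is a compact subset of $\operatorname{int}D$, then $\theta(G)=\omega(G)$ and $\theta(\widehat G)=\omega(\widehat G)$.*

*In particular, for convex $G$, each of* (a) *and* (b) *decides existence for all but at most one value of $\varepsilon$.*

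*Proof* (a) Let $\varepsilon<\theta(G)$ and $\bar x\in C$. There are $\delta>\varepsilon$ and $t\in T(\bar x,G,\delta)$ with $\varepsilon(t+\varphi(\bar x))<\delta t$. Take the corresponding $x$ and $e$, and put
$$A:=F(x)+\varepsilon\varphi(x-\bar x)e,\qquad p:=(\delta t-\varepsilon\varphi(x-\bar x))e\in D\setminus\{0\}.$$
Then $F(\bar x)\subset A+p+D\subset A+D$. If also $A\subset F(\bar x)+D$, then (1) would give $p\in-D$, which is impossible. Hence $A\lnsim^\ell_DF(\bar x)$ and $\bar x\notin\ell\text{-E}(\varepsilon)$.

Now let $\varepsilon>\theta(\widehat G)$. Choose $x^0\in C$ and $\delta\in(0,\varepsilon)$ such that $T(x^0,\widehat G,\delta)$ is bounded. For $x\in C$, let
$$S(x):=\{z\in C:F(z)+\varepsilon\varphi(z-x)e\le^\ell_DF(x)\text{ for some }e\in\widehat G\}.$$
We have $x\in S(x)$. Also $S(S(x))\subset S(x)$, since $\varphi$ is subadditive and $\widehat G$ is a convex subset of $D$.

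To see that $S(x)$ is closed in $\mathbb R^n$, let $z^k\in S(x)$ converge to $z\ne x$, with corresponding vectors $e^k$. For every $y\in F(x)$,
$$y-\varepsilon\varphi(z^k-x)e^k\in F(z^k)+D.$$
If $\{e^k\}$ has a convergent subsequence, the closedness of $\operatorname{epi}F$ gives $z\in S(x)$. Otherwise $\|e^k\|\to\infty$, and we may assume that $e^k/\|e^k\|\to d\in D\setminus\{0\}$. For each $r>0$ we eventually have $y-re^k/\|e^k\|\in F(z^k)+D$, so $y-rd\in F(z)+D$. This is impossible because $F(z)$ is $D$-bounded from below.

Suppose that $x^{k+1}\in S(x^k)$ for all $k\ge0$, and put $t_k:=\sum_{j<k}\varphi(x^{j+1}-x^j)$. Then $\varphi(x^k)\le t_k+\varphi(x^0)$, and $F(x^k)+\varepsilon t_ke^k\le^\ell_DF(x^0)$ for some $e^k\in\widehat G$. If $t_k\to\infty$, then $t_k+\varphi(x^0)\in T(x^0,\widehat G,\delta)$ for large $k$, a contradiction. So $\varphi(x^{k+1}-x^k)\to0$.

Proposition 2.3(b), applied on $S(x^0)$, gives $\bar x$ with $S(\bar x)=\{\bar x\}$. This point belongs to $\ell\text{-E}(\varepsilon)$.

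(b) The existence assertion follows from Theorem 3.2. In both nonexistence cases there are $(s,w)\in\Omega$ and $e\in G$ with $w+\varepsilon se\in-D\setminus\{0\}$. Choose sequences with
$$y^k\in F(x^k)+D,\quad\varphi(x^k)\le s_k,\quad\tau_k\to+\infty,\quad(s_k,y^k)/\tau_k\to(s,w).\tag{7}$$

Let $\bar x\in C$, choose $b$ with $F(\bar x)\subset b+D$, and let $K$ be any solid pointed convex cone with $D\setminus\{0\}\subset\operatorname{int}K$. For large $k$ we have $y^k+\varepsilon(s_k+\varphi(\bar x))e\in b-\operatorname{int}K$. Since $e\in D$, also
$$p^k:=y^k+\varepsilon\varphi(x^k-\bar x)e\in b-\operatorname{int}K.$$
Consequently,
$$F(\bar x)+K\subset b+K\subsetneq p^k+K\subset F(x^k)+\varepsilon\varphi(x^k-\bar x)e+K.$$
As $K$ was arbitrary, $\bar x\notin\ell\text{-PE}(\varepsilon)$.

(c) Each $H\in\{G,\widehat G\}$ is a compact subset of $\operatorname{int}D$. Fix $x^0\in C$, and take $y^0$ and $b$ with $y^0\in F(x^0)\subset b+D$.

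If $T(x^0,H,\delta)$ is unbounded, then $y^0-\delta t_ke^k\in F(x^k)+D$ for some $t_k\to\infty$, $e^k\in H$ and $x^k$ with $\varphi(x^k)\le t_k$. Hence $-\delta e\in\Omega(1)$ for some $e\in H$, and $\delta\le\omega(H)$.

Conversely, if $0<\delta<\omega(H)$, then $w+\delta e\in-\operatorname{int}D$ for some $w\in\Omega(1)$ and $e\in H$. Take sequences as in (7) with $s=1$. Eventually $y^k+\delta s_ke\in b-D$, so $s_k\in T(x^0,H,\delta)$, and this set is unbounded. □

By (6), we obtain a characterization of the conclusion of Theorem 2.2 that does not require $G$ to be convex.

**Corollary 4.2** *Let Assumption 1 hold.*

(a) *$\ell\text{-E}(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$ if and only if $\theta(G)=0$. When $G\subset\operatorname{int}D$ is compact, this is equivalent to $\Omega(1)\cap(-\operatorname{int}D)=\emptyset$.*

(b) *$\ell\text{-PE}(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$ if and only if $\Omega(0)\cap(-D)=\{0\}$ and $\omega(G)=0$.*

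**Remark 4.3** Let $C=\mathbb R_+$ and $\psi(t)=t$.

1. Take $D=\mathbb R^2_+$ and $F(x)=\{(x,-2x),(-2x,x),(-\sqrt x,-\sqrt x)\}$. Then
$$\Omega(s)=\{(v,-2v),(-2v,v):0\le v\le s\}+D,$$
so $\Omega(1)\cap(-D)=\{0\}$. Proper solutions therefore exist for every $\varepsilon>0$ and every closed $G\subset D\setminus\{0\}$. Nevertheless, $F(C)+D=\mathbb R^2$. Moreover, $\inf_{y\in F(x)}\langle\xi,y\rangle\le-(\xi_1+\xi_2)x/2$ for all $\xi\in D^+$. Hence, for $G=\{(1,1)\}$ and $\varepsilon\le1/2$, the scalarization result [7, Proposition 4.2] produces no solution.

2. Both outcomes occur at the threshold. For $D=\mathbb R_+$ and $G=\{1\}$, the maps $x\mapsto\{-x\}$ and $x\mapsto\{-x-\sqrt x\}$ have the same cone $\Omega$ and threshold $1$. The set $\ell\text{-E}(1)$ equals $C$ for the first map and is empty for the second.

## 5 Convex problems

The hypotheses of Theorem 3.2 imply $\operatorname{co}G\cap(-D)=\emptyset$. For ℓ-convex maps, a part of $\operatorname{co}G$ is enough, and this part depends on $n$ and $\psi$.

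Let $\psi\in\Psi$ be concave, so that $\psi(r)/r$ is nonincreasing. Put
$$\alpha:=\lim_{r\to+\infty}\frac{\psi(r)}r,\qquad\beta:=\lim_{r\searrow0}\frac{\psi(r)}r,\qquad\kappa:=\frac\beta{\alpha+\beta}\in\left[\tfrac12,1\right],$$
where $\kappa:=1$ if $\beta=+\infty$. For instance, $\kappa=1/2$ for $\psi(t)=t$, and $\kappa=1$ for $\psi(t)=\sqrt t$ and $\psi(t)=\ln(1+t)$. Define
$$G_{n,\psi}:=\Big\{\sum_{j=0}^n\lambda_je^j:\ e^j\in G,\ 0\le\lambda_j\le\kappa,\ \sum_{j=0}^n\lambda_j=1\Big\}.$$
Repetitions among the $e^j$ are allowed. Splitting the largest weight into two halves shows that $\operatorname{co}_nG\subset G_{n,\psi}$.

**Theorem 5.1** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be ℓ-osc and ℓ-convex, with values that are $D$-bounded from below. Let $G$ be compact, let $\psi\in\Psi$ be concave and unbounded, and let $\varepsilon>0$. Assume that*
$$G_{n,\psi}\cap(-D)=\emptyset$$
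*and that* (C0) *and* (C1) *hold for $H=\operatorname{co}_nG$. Then $\ell\text{-PE}(\varepsilon)\ne\emptyset$.*

*Proof* Since $G_{n,\psi}$ is compact, we can take $\gamma$ so small that Lemma 3.1 applies and, with $K:=D_\gamma$ and the notation $\tilde e:=e-\gamma q$,
$$\tilde e\notin-K\quad\text{for all }e\in G_{n,\psi}.\tag{8}$$
The set $C$ and the graph of $x\mapsto F(x)+K$ are convex. For $z\in C$ and $e\in G$, let
$$U(z,e):=\{x\in C\setminus\{z\}:F(x)\subset F(z)+\varepsilon\varphi(z-x)\tilde e+\operatorname{int}K\}.$$
Suppose that no $\bar x\in C$ satisfies (2). Since $q\in\operatorname{int}K$, the sets $U(z,e)$ then cover $C$. We derive a contradiction in four steps.

*Step 1: each $U(z,e)$ is open in $C$.* Otherwise, there are $x^k\to x\in U(z,e)$ and $y^k\in F(x^k)$ with
$$y^k-\varepsilon\varphi(z-x^k)\tilde e\notin F(z)+\operatorname{int}K.\tag{9}$$
A cluster point $y$ of $\{y^k\}$ would belong to $F(x)+D$. Then $y-\varepsilon\varphi(z-x)\tilde e$ would belong to the open set $F(z)+\operatorname{int}K$, contrary to (9).

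So $\|y^k\|\to\infty$, and we may assume that $y^k/\|y^k\|\to w\ne0$. Then $(0,w)\in(\operatorname{epi}F)^\infty$, whence $F(x)+\mathbb R_+w\subset F(x)+D$. As $F(x)$ is $D$-bounded from below, $w\in D\setminus\{0\}\subset\operatorname{int}K$. This contradicts (9) for large $k$.

In the next two steps, $x\in U(z^j,e^j)$ for each index $j$ of the sum under consideration. We write $r_j:=\|z^j-x\|>0$ and $\psi_j:=\psi(r_j)$. Then
$$y-\varepsilon\psi_j\tilde e^j\in F(z^j)+K\quad\text{for all }y\in F(x)+K.\tag{10}$$

*Step 2: $x$ is not a convex combination $\sum_{j=0}^pc_jz^j$ with $p\le n$.* Suppose that it is. Put
$$\sigma:=\sum_jc_j\psi_j>0,\qquad\lambda_j:=c_j\psi_j/\sigma,\qquad e:=\sum_j\lambda_je^j.$$
By (10) and convexity, $F(x)\subset F(x)+\varepsilon\sigma\tilde e+K$. Hence $\tilde e\in-K$ by (1).

This contradicts (8) once we check that $\lambda_j\le\kappa$. We may assume that $\kappa<1$, that is, $0<\alpha\le\beta<\infty$. From $\sum_jc_j(z^j-x)=0$ we get $c_jr_j\le\sum_{i\ne j}c_ir_i$. Since $\alpha r_i\le\psi_i\le\beta r_i$ for all $i$, it follows that $\alpha\lambda_j\le\beta(1-\lambda_j)$, as required.

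*Step 3: for a fixed $x^0\in C$, there is a compact set $X\subset C$ that contains $x$ whenever $x$ is a convex combination*
$$x=\mu x^0+\sum_{j=1}^pc_jz^j,\qquad0\le p\le n,$$
*with positive weights.* Fix $y^0\in F(x^0)$ and let $\rho:=\|y^0\|+\varphi(x^0)+1$. Consider such a combination with $p\ge1$, indexed so that $r_1=\max_jr_j$. Define $t>0$ and $e\in\operatorname{co}_nG$ by
$$t:=\frac1\mu\sum_jc_j\psi_j,\qquad te=\frac1\mu\sum_jc_j\psi_je^j.$$

By (10) and convexity, the contraction $y\mapsto(1-\mu)y+\mu(y^0-\varepsilon t\tilde e)$ maps $F(x)+K$ into itself. Its fixed point $y^0-\varepsilon t\tilde e$ therefore lies in $\operatorname{cl}(F(x)+K)$. So there is $y\in F(x)$ with
$$y+\varepsilon t\tilde e\in y^0+\mathbb B-K.\tag{11}$$
Applying (10) to this $y$ with $j=1$, we find $w\in F(z^1)$ with
$$w+\varepsilon t'(e'-\gamma q)\in y^0+\mathbb B-K,\qquad t':=t+\psi_1,\quad e':=\frac{te+\psi_1e^1}{t'}.$$
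Here $e'\in\operatorname{co}_nG$, since $e'$ is again a convex combination of $e^1,\dots,e^p$.

Let $L:=r_1+\mu^{-1}\sum_jc_jr_j$. The identity $\mu(x-x^0)=\sum_jc_j(z^j-x)$ gives $\|x-x^0\|\le L$ and $\|z^1-x^0\|\le L$. As $r_j\le L$, concavity gives $\psi_j\ge r_j\psi(L)/L$, and so $t'\ge\psi(L)$. Hence both $\varphi(z^1)$ and $\varphi(x)$ are at most $t'+\rho$.

In particular, $(t',w)\in\Gamma(\gamma,\rho)$. By Lemma 3.1, $t'\le M_1$ for a constant $M_1$ independent of the combination. Then $\varphi(x)\le\rho+M_1$, and (11) gives $(t,y)\in\Gamma(\gamma,\rho+M_1)$. Thus $\|y\|\le M_2$ for another such constant. We take
$$X:=\{x^0\}\cup\{x:\varphi(x)\le\rho+M_1,\ (F(x)+D)\cap M_2\mathbb B\ne\emptyset\}.$$
This set is compact, because $\psi$ is unbounded and $\operatorname{epi}F$ is closed.

*Step 4: conclusion.* Cover $X$ by finitely many sets $U_i:=U(z^i,e^i)$, $1\le i\le N$. Put $z^0:=x^0$, $P:=\operatorname{co}\{z^0,\dots,z^N\}\subset C$ and $U_0:=P\setminus X$. Let $\pi_0,\dots,\pi_N$ be a continuous partition of unity on $P$ subordinate to the relatively open cover $\{U_i\cap P\}$.

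By Brouwer's theorem, $x=\sum_i\pi_i(x)z^i$ for some $x\in P$. By Carathéodory's theorem, $x$ is a convex combination, with positive weights, of at most $n+1$ points $z^i$ for which $x\in U_i$. If the index $0$ does not occur, this contradicts Step 2. If it occurs, then $x\notin X$, which contradicts Step 3. □

We next show that the number $n+1$ and the weight bound $\kappa$ are exact.

**Proposition 5.2** *Let $\psi\in\Psi$ be concave and $G_{n,\psi}\cap(-\operatorname{int}D)\ne\emptyset$. For every $\varepsilon>0$ there are a polytope $C\subset\mathbb R^n$ and a linear map $f:\mathbb R^n\to\mathbb R^m$ such that $\ell\text{-E}(\varepsilon)=\emptyset$ for $F(x)=\{f(x)\}$, $x\in C$.*

*Proof* Call positive numbers $\mu_0,\dots,\mu_n$ admissible if $n=1$ and $\mu_0=\mu_1$, or if $n\ge2$ and each is smaller than the sum of the others. Admissible numbers are the lengths of $n+1$ vectors that span $\mathbb R^n$ and sum to zero.

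This is clear for $n=1,2$. For $n\ge3$, order the numbers decreasingly and take $\nu$ slightly smaller than $\mu_{n-1}+\mu_n$. Both $(\mu_0,\dots,\mu_{n-2},\nu)$ and $(\mu_{n-1},\mu_n,\nu)$ are admissible. Realize the first list in $\mathbb R^{n-1}\times\{0\}$ by induction. Then write the vector of length $\nu$ as a sum of two vectors of lengths $\mu_{n-1}$ and $\mu_n$ outside this hyperplane.

Let $e=\sum_{j=0}^n\lambda_je^j\in G_{n,\psi}\cap(-\operatorname{int}D)$. We claim that, after possibly changing the weights slightly, there are $r_j>0$ such that the numbers $\mu_j:=\lambda_jr_j/\psi(r_j)$ are admissible.

If $n=1$ and $\kappa=1/2$, take $r_0=r_1=1$. In all other cases $\kappa>1/(n+1)$. Moving the weights slightly towards $1/(n+1)$, we may assume that $0<\lambda_j<\kappa$ while $e$ stays in $-\operatorname{int}D$. Let $\lambda_0$ be the largest weight. If $\lambda_0<1/2$, take all $r_j=1$.

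Otherwise $1\le\lambda_0/(1-\lambda_0)<\beta/\alpha$, where $\beta/\alpha:=+\infty$ if $\kappa=1$. By continuity, the quotient of $\psi(r)/r$ by $\psi(r')/r'$ takes every value in $[1,\beta/\alpha)$. Choose $r_0=r$ and $r_1=\dots=r_n=r'$ so that this quotient equals $\lambda_0/(1-\lambda_0)$ if $n=1$, and is slightly larger if $n\ge2$. This proves the claim.

Thus there are unit vectors $u^0,\dots,u^n$ spanning $\mathbb R^n$ with $\sum_j\mu_ju^j=0$. Up to a factor, this is their only linear relation. Since $\sum_j\lambda_j(e-e^j)=0$, there is a linear map $f$ with
$$f(u^j)=\varepsilon\frac{\psi(r_j)}{r_j}(e-e^j),\qquad0\le j\le n.$$

Let $C:=\{\sum_jc_ju^j:0\le c_j\le\max_ir_i\}$ and take $x\in C$. Subtracting a nonnegative multiple of $(\mu_j)$ from its coefficients, we may assume that some $c_j=0$. Then $z:=x+r_ju^j\in C$ and
$$f(z)+\varepsilon\varphi(z-x)e^j=f(x)+\varepsilon\psi(r_j)e\in f(x)-\operatorname{int}D.$$
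Hence $x\notin\ell\text{-E}(\varepsilon)$. □

**Corollary 5.3** *Let $G$ be compact and let $\psi\in\Psi$ be concave and unbounded. Consider the class of ℓ-osc, ℓ-convex maps $F:\mathbb R^n\rightrightarrows\mathbb R^m$ that are ℓ-bounded from below.*

(a) *If $G_{n,\psi}\cap(-D)=\emptyset$, then $\ell\text{-PE}(\varepsilon)\ne\emptyset$ for every map in this class and every $\varepsilon>0$.*

(b) *If $G_{n,\psi}\cap(-\operatorname{int}D)\ne\emptyset$, then for every $\varepsilon>0$ some map in this class has $\ell\text{-E}(\varepsilon)=\emptyset$.*

*Proof* In (a), conditions (C0) and (C1) for the compact set $\operatorname{co}_nG$ follow from $\Omega(1)\subset D$ and $\operatorname{co}_nG\subset G_{n,\psi}$, so Theorem 5.1 applies. Part (b) is Proposition 5.2. □

**Remark 5.4** Below, $D=\mathbb R^m_+$ and $b^1,\dots,b^m$ is the canonical basis of $\mathbb R^m$.

1. *Cycles are allowed.* Let $n=2$, $m=4$, $\psi(t)=t$ and $G=\{e^1,\dots,e^4\}$ with $e^k:=(1,1,1,1)-5b^k$. Every point of $\operatorname{co}_3G$ has a coordinate equal to $1$, so Corollary 5.3(a) applies. Yet the mean of the four directions lies in $-\operatorname{int}D$.

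   Let $C$ be the unit square with consecutive vertices $x^1,\dots,x^4$, and put $x^5:=x^1$. Let $f_i$ be the largest convex function on $C$ whose value at each $x^k$ is the residue of $i-k$ in $\{0,1,2,3\}$ modulo $4$. These functions are piecewise affine, and
$$f(x^{k+1})+\|x^{k+1}-x^k\|e^k=f(x^k)-b^k,\qquad1\le k\le4.$$
   So, for $F=\{f\}$ and $\varepsilon=1$, the four vertices strictly dominate one another in a cycle.

2. *Both $n$ and $\psi$ matter.* Let $m=2$, $G=\{(1,-2),(-4,3)\}$ and $\psi(t)=t+c\ln(1+t)$ with $c\ge0$. Then $\kappa=(1+c)/(2+c)$. A convex combination of the two directions lies in $-D$ exactly when the weight of the first belongs to $[3/5,4/5]$. For $n=1$, part (a) of Corollary 5.3 applies if $c<1/2$, and part (b) applies if $c>1/2$. For $n\ge2$, part (b) always applies.

3. *The set $\operatorname{co}_nG$ in Theorem 5.1 cannot be replaced by $\operatorname{co}_{n-1}G$.* Let $m=n\ge2$, $\psi(t)=t$ and $G=\{b^1,\dots,b^n\}$. Put $u:=(1/n,\dots,1/n)$, $v:=u/\|u\|$ and $h^j:=(u-b^j)/n$. The vectors $h^j$ are orthogonal to $v$, sum to zero and have norm at most $1/n$. Define
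$$C:=\mathbb R_+v+\Big\{\sum_jc_jh^j:0\le c_j\le1\Big\},\qquad f(tv+h):=-tu+nh\quad(h\perp v),$$
   and let $F=\{f\}$ on $C$.

   As in Proposition 5.2, for each $x\in C$ there is $j$ with $x+v+h^j\in C$. Since $f(v+h^j)=-b^j$, we get $\ell\text{-E}(\varepsilon)=\emptyset$ for $\varepsilon<n/(n+1)$. On the other hand, $\Omega(s)=-su+D$, so (C0) and (C1) hold for $\operatorname{co}_{n-1}G$ whenever $\varepsilon>(n-1)/n$. The same example shows that $\operatorname{co}G$ cannot be replaced by $G$ in Theorem 3.2.

4. Theorem 5.1 does not cover bounded functions $\psi$. Corollary 5.3 does not decide the case in which $G_{n,\psi}$ meets $-D$ only on its boundary.
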